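\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Wa}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}_b}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\makeatletter
\let\c@equation\c@thm
\makeatother
\numberwithin{equation}{section}

\title[Exact Error of Penalized Langevin Diffusion]{Exact Wasserstein Error of Penalized Langevin Diffusion on Convex, Non-Convex and Fractal Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Langevin diffusion reflected in a closed set $D\subset\bbR^d$ is commonly approximated by adding $\frac n2\dist^2(\cdot,D)$ to the potential. We determine the leading behavior of the Wasserstein-$p$ distance, $1<p<\infty$, between the two invariant measures, with no convexity or smoothness of the set or the potential. Under a Poincar\'e inequality and a nondegeneracy condition on the boundary, $\sqrt n$ times the distance converges to an explicit dual Sobolev norm of the weighted surface measure. The rate $n^{-1/2}$ therefore holds exactly when a trace inequality holds. On John domains we find the order of the distance however rough the boundary is. For a regular fractal boundary of dimension $s$ it is $n^{-(d-s)/2}$.
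\end{abstract}

\maketitle

\section{Introduction}
Our starting point is the Langevin equation
\begin{equation}\label{langevin}
dX_t=-\nabla g(X_t)\,dt+\sigma\,dW_t,
\end{equation}
with potential $g:\bbR^d\to\bbR$, noise level $\sigma>0$ and Brownian motion $W_t$. Reflecting it at the boundary of a closed set $D$ gives a process whose invariant measure $\pi$ has density proportional to $e^{-2g/\sigma^2}\one_D$. A common way to sample from $\pi$ is to drop the reflection and replace $g$ by $g+\frac n2\dist^2(\cdot,D)$. The resulting process has a different invariant measure $\pi^n$. The Wasserstein distance $\Wa_p(\pi,\pi^n)$ is the error that remains however long and however accurately it is simulated.

Mane and Boukardagha \cite[Theorem 3.12]{MB} consider convex $D$ and strongly convex $g$ with Lipschitz gradient. From the pathwise estimates of \cite{Slominski} they derive $\Wa_2(\pi,\pi^n)\le Cn^{-\alpha}$ with an exponent $\alpha<1/4$, and they ask whether penalization extends to non-convex domains. More is known for compact convex $D$. The rate $n^{-1/2}$ in $\Wa_1$ is in \cite{Brosse}, and the rate $(\log n/n)^{1/8}$ in $\Wa_2$ is in \cite{GHZ}. Yu, Zhang and Yu \cite{YZY} bound $\Wa_p$ by $n^{-\min(1,\,1/d+1/p)/2}$, with a logarithm in the borderline case. The closest result to ours is due to Seo, Choi and Kim \cite[Proposition 2.11]{SCK}. They prove $cn^{-1/2}\le\Wa_2(\pi,\pi^n)\le Cn^{-1/2}$ when $D$ is compact and convex with $C^2$ boundary and $g\in C^2$ is bounded below.

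We replace these bounds by an exact limit, and we remove convexity, smoothness and compactness. Let $\tau$ be the surface measure of $D$ weighted by the density of $\pi$, and let $1/p+1/q=1$. Theorem \ref{main} states that
\[
\lim_{n\to\infty}\sqrt n\,\Wa_p(\pi,\pi^n)
=\Gamma(\tfrac32)\,\sigma\,\sup\Big\{\int\Big(\varphi-\int\varphi\,d\pi\Big)d\tau:\ \int\|\nabla\varphi\|^q\,d\pi\le1\Big\}.
\]
The identity holds whether or not the right side is finite, so it also gives a necessary and sufficient condition for the rate $n^{-1/2}$. The limit is finite and positive in the setting of \cite{MB}, including unbounded sets and sets with corners, and on every bounded Lipschitz domain. We also identify the limit of the rescaled optimal transport maps.

When the boundary is rough, the rate itself changes. For every John domain, Theorem \ref{john} shows that $\Wa_p(\pi,\pi^n)$ is comparable to the $L^p$ norm of the Riesz potential of a thin outer collar of $D$. On the von Koch snowflake this gives the order $n^{-(1-\log_32)}$, and every exponent in $(0,1/2)$ occurs for some planar domain.

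\section{Penalization on General Domains}
Throughout, $D\neq\bbR^d$ is closed with nonempty interior, and $\delta(x)=\dist(x,D)$. We write $B(x,r)$ for open balls, $|A|$ for Lebesgue measure, $\mu(\varphi)$ for $\int\varphi\,d\mu$, and $\Lip$ for the bounded Lipschitz functions on $\bbR^d$. We fix $1<p<\infty$ with conjugate exponent $q$. Positive constants $c,C$ may depend on $D,g,\sigma,p$ but not on $n$, and $\asymp$ denotes two-sided bounds with such constants. We set
\[
\eps=\frac{\sigma}{\sqrt n},\qquad \kappa=\int_0^\infty e^{-t^2}dt=\Gamma(\tfrac32).
\]

The reflected and penalized versions of \eqref{langevin} are
\begin{equation}\label{sdes}
dX_t=-\nabla g(X_t)\,dt+\sigma\,dW_t+dK_t,\qquad dX^n_t=-\nabla f_n(X^n_t)\,dt+\sigma\,dW_t,
\end{equation}
where $f_n=g+\frac n2\delta^2$ and $K_t$ pushes along the inward normal when $X_t\in\partial D$ \cite{Tanaka,LS}. Define $\rho=e^{-2g/\sigma^2}/\int_De^{-2g/\sigma^2}dx$ on all of $\bbR^d$. The invariant Gibbs measures of the two processes are
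\begin{equation}\label{gibbs}
\pi=\rho\one_D\,dx,\qquad \pi^n=\frac{\pi+\nu_n}{1+b_n},
\end{equation}
where
\[
\nu_n=\rho\,e^{-\delta^2/\eps^2}\one_{D^c}\,dx,\qquad b_n=\nu_n(\bbR^d).
\]
We call $\nu_n$ the escaped mass. If $D$ or $g$ is too rough for \eqref{sdes} to have a classical meaning, we take \eqref{gibbs} as the definition. Our standing assumption on the potential is the following.
\begin{enumerate}
\item[(H1)] $g$ is continuous and $\int(1+\|x\|)^je^{-2f_1/\sigma^2}dx<\infty$ for all $j$. For some $k\ge1$, we have $|g(x)-g(y)|\le C$ whenever $x\in\partial D$ and $\|x-y\|\le(1+\|x\|)^{-k}$.
\end{enumerate}
For compact $D$, it holds for every continuous $g$ that is bounded below. By dominated convergence, (H1) implies $b_n\downarrow0$.

Let $P(U)\in[0,\infty]$ be the perimeter of $D$ in an open set $U$, that is, the total variation of $\one_D$ in $U$. If it is locally finite, then $P$ is a Radon measure on $\partial D$, equal to surface measure when $D$ is Lipschitz, and we put $\tau=\rho P$. Otherwise we put $\tau(\bbR^d)=\infty$. The first lemma locates the escaped mass in terms of the sets
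\[
G_n=\{y\notin D:\ \delta(y)\le\eps\log n,\ \|y\|\le\eps^{-1/(2k)}\},\qquad B_y=B(y,2\delta(y)).
\]

\begin{lem}\label{escape}
Assume \textup{(H1)}.
\begin{enumerate}
\item[(i)] $\liminf_n b_n/\eps\ge\kappa\,\tau(\bbR^d)>0$. In particular, $b_n\ge c\eps$.
\item[(ii)] $\int_{G_n^c}(1+\|y\|)^p\,d\nu_n=O(\eps^j)$ for every $j$.
\item[(iii)] For large $n$, $\rho(y)\le C\rho(x)$ whenever $y\in G_n$ and $x\in B_y\cap\partial D$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The functions $u_n(x)=\int_{\delta(x)/\eps}^\infty e^{-t^2}dt$ converge to $\kappa\one_D$ in $L^1_{\rm loc}$. Since $\|\nabla\delta\|=\one_{D^c}$ a.e., we have $\int\rho\|\nabla u_n\|\,dx=b_n/\eps$. As $\rho$ is continuous and positive, the first inequality is the lower semicontinuity of total variation. Also $\tau(\bbR^d)>0$, because $\one_D$ is not a.e.\ constant.

(ii) For $n\ge2$, we have $\nu_n\le e^{-(\log n)^2/2}\nu_1$ on $\{\delta>\eps\log n\}$. On $\{\|y\|>\eps^{-1/(2k)}\}$, use $\nu_n\le\nu_1$ and Markov's inequality. All moments of $\nu_1$ are finite, so both contributions are $O(\eps^j)$.

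(iii) For large $n$, $\|x-y\|\le2\eps\log n\le3^{-k}\sqrt\eps\le(1+\|x\|)^{-k}$, so (H1) applies.
\end{proof}

We now return the escaped mass to $D$. Projecting it, as is done in \cite{SCK} for smooth convex sets, would put mass on corners, where Sobolev functions need not have traces. We spread it out instead. Given a Radon measure $\lambda$ on $D$ with $\lambda(B_y)>0$ for all $y\in G_n$, define
\begin{equation}\label{return}
\tilde\nu_n(A)=\int_{G_n}\frac{\lambda(A\cap B_y)}{\lambda(B_y)}\,d\nu_n(y).
\end{equation}
Points of $G_n$ move by at most $2\eps\log n$, so Lemma \ref{escape} gives
\begin{equation}\label{close}
\nu_n(\varphi)-\tilde\nu_n(\varphi)=o(b_n)\qquad\text{for each }\varphi\in\Lip.
\end{equation}
To take $\lambda=P$, we need some perimeter near every boundary point.
\begin{enumerate}
\item[(H2)] There is $l\ge0$ such that, with $w(x)=(1+\|x\|)^l$,
\[
|B(x,r)\setminus D|\le C\,w(x)\,r\,P(B(x,r))\qquad\text{for all }x\in\partial D,\ 0<r\le1.
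\]
\end{enumerate}

\begin{rem}\label{density}
For a ball $B$ of radius $r$, the relative isoperimetric inequality \cite{Maggi} gives $\min(|B\cap D|,|B\setminus D|)\le CrP(B)$. Hence (H2) follows from $|D\cap B(x,r)|\ge cr^d/w(x)$. It also follows from $P(B(x,r))\ge cr^{d-1}/w(x)$, which allows planar cusps. The weight $w$ matters only for unbounded sets.
\end{rem}

Under density conditions of this kind, the outer Minkowski content of a set equals its perimeter \cite{ACV}. We need a stronger, pointwise form of this fact.

\begin{lem}\label{layer}
Assume \textup{(H1)} and \textup{(H2)}, and let $P$ be locally finite. For large $n$ we may take $\lambda=P$ in \eqref{return}. Then $\tilde\nu_n=\eps h_n\tau$, where $0\le h_n\le Cw$ and $h_n\to\kappa$ $\tau$-almost everywhere.
\end{lem}
\begin{proof}
Let $0<\delta(y)\le1$, and let $\bar y\in\partial D$ be a nearest point to $y$. The ball $B(\bar y,\delta(y))$ lies in $B_y$. It contains the ball of radius $\delta(y)/2$ about $(y+\bar y)/2$, which misses $D$. Thus (H2) gives
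\begin{equation}\label{whitney}
P(B_y)\ge c\,\delta(y)^{d-1}/w(x)\qquad\text{for all }x\in B_y.
\end{equation}

Fix $x\in\partial D$. Let $\delta_\eps$ and $P_\eps$ be the distance function and the perimeter measure of $D_\eps=(D-x)/\eps$. By Fubini's theorem and the substitution $y=x+\eps z$, we have $\tilde\nu_n=\eps h_n\tau$ with
\[
h_n(x)=\int\one_{G_n}(x+\eps z)\,\one_{\{\|z\|<2\delta_\eps(z)\}}\,\frac{\rho(x+\eps z)}{\rho(x)}\,\frac{e^{-\delta_\eps(z)^2}}{P_\eps(B(z,2\delta_\eps(z)))}\,dz.
\]
By \eqref{whitney} and Lemma \ref{escape}(iii), the integrand is at most $Cw(x)\|z\|^{1-d}e^{-\|z\|^2/4}$. This function is integrable, so $h_n\le Cw$.

De Giorgi's blow-up theorem \cite[Theorem 15.5]{Maggi} states that for $P$-almost every $x$ there is a half-space $H=\{z\cdot\theta\le0\}$, $\|\theta\|=1$, such that $\one_{D_\eps}\to\one_H$ in $L^1_{\rm loc}$ and $P_\eps$ converges vaguely to the surface measure $P_H$ of $\partial H$. For such $x$ we claim that
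\begin{equation}\label{distlimit}
\delta_\eps(z)\to(z\cdot\theta)_+\qquad\text{for all }z.
\end{equation}
Every ball in $H$ eventually meets $D_\eps$, which gives the upper limit. For the lower limit, let $u\notin H$, and choose $\eta>0$ so that $\overline{B}(u,2\eta)$ misses $H$. Then $|D_\eps\cap B(u,2\eta)|\to0$. If $D_\eps$ met $B(u,\eta)$ along a subsequence, this ball would eventually contain a point $u_\eps\in\partial D_\eps$. Rescaling (H2) would then give
\[
|B(u_\eps,\eta)\setminus D_\eps|\le Cw(x)\,\eta\,P_\eps(B(u,2\eta))\to0,
\]
a contradiction. So $B(u,\eta)$ eventually misses $D_\eps$. The same is then true of any compact subset of $H^c$, which proves \eqref{distlimit}.

Write $t=z\cdot\theta$. For $t>0$ the sphere $\partial B(z,2t)$ is $P_H$-null, and the cone $\{\|z\|=2t\}$ is Lebesgue-null. Dominated convergence now gives
\[
h_n(x)\to\int_{\{\|z\|<2t\}}\frac{e^{-t^2}}{P_H(B(z,2t))}\,dz.
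\]
The section of the domain of integration at height $t$ and the set $B(z,2t)\cap\partial H$ are both $(d-1)$-dimensional balls of radius $\sqrt3\,t$. The integral therefore equals $\kappa$.
\end{proof}

\section{Exact Asymptotics in Wasserstein-\texorpdfstring{$p$}{p} Distance}
We next convert this description of the escaped mass into a transport cost. Write $\|\cdot\|_r$ for the norm of $L^r(\pi)$, and put $\bar\varphi=\varphi-\pi(\varphi)$. By \eqref{gibbs},
\begin{equation}\label{difference}
\pi^n(\varphi)-\pi(\varphi)=\frac{\nu_n(\bar\varphi)}{1+b_n}.
\end{equation}

\begin{defn}[Wasserstein distance]
For probability measures $\mu,\mu'$ with finite $p$-th moments, $\Wa_p(\mu,\mu')$ is the infimum of $(\mathbb E\|X-Y\|^p)^{1/p}$ over pairs with $X\sim\mu$ and $Y\sim\mu'$.
\end{defn}

Since $\pi$ has a density, there is a unique map $T_n$ that pushes $\pi$ to $\pi^n$ and satisfies $\|T_n-\mathrm{id}\|_p=\Wa_p(\pi,\pi^n)$ \cite[Theorem 6.2.4]{AGS}.

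\begin{defn}[Dual norm]
For a finite signed measure $\mu$, let
\[
N_p(\mu)=\sup\{\mu(\bar\varphi):\ \varphi\in\Lip,\ \|\nabla\varphi\|_q\le1\}\in[0,\infty].
\]
We set $\Lambda_p=N_p(\tau)$ if $\tau(\bbR^d)<\infty$, and $\Lambda_p=\infty$ otherwise.
\end{defn}

The functional $N_p$ is a seminorm with $N_p(\pi)=0$. By mollification and cutoff, $C_c^\infty(\bbR^d)$ may replace $\Lip$ here and in \eqref{field} below. If $N_p(\mu)<\infty$, the Hahn--Banach theorem gives a field $v_\mu\in L^p(\pi;\bbR^d)$ with
\begin{equation}\label{field}
\|v_\mu\|_p\le N_p(\mu),\qquad\int\nabla\varphi\cdot v_\mu\,d\pi=\mu(\bar\varphi)\quad\text{for all }\varphi\in\Lip.
\end{equation}
Any such field has norm exactly $N_p(\mu)$, so it is unique by strict convexity of $L^p$.

It is well known that dual Sobolev norms linearize Wasserstein distances \cite{OV,Peyre,GKNR}. The next two lemmas adapt the usual arguments to a perturbation that is singular with respect to $\pi$. The first follows \cite{SCK} in separating the return of the exterior mass from a redistribution inside $D$.

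\begin{lem}\label{upper}
Under \textup{(H1)}, for any choice of $\lambda$ in \eqref{return},
\[
\Wa_p(\pi,\pi^n)\le N_p(\tilde\nu_n)+o(b_n).
\]
\end{lem}
\begin{proof}
Let $\mu=\tilde\nu_n+\nu_n(G_n^c)\pi$, which has mass $b_n$, and let $\tilde\pi=(\pi+\mu)/(1+b_n)$. We couple $\pi^n$ and $\tilde\pi$ by fixing the mass in $D$, moving the mass in $G_n$ as in \eqref{return}, and sending the rest to an independent sample of $\pi$. By Lemma \ref{escape}(ii),
\[
\Wa_p(\pi^n,\tilde\pi)^p\le(2\eps\log n)^pb_n+O(\eps^{p+1}).
\]
Since $b_n\ge c\eps$, the right side is $O(\eps(\log n)^p)\,b_n^p=o(b_n^p)$.

We may assume that $N_p(\mu)=N_p(\tilde\nu_n)$ is finite. The measures $\mu_t=(1-t)\pi+t\tilde\pi$, $0\le t\le1$, satisfy $\pi\le(1+b_n)\mu_t$. By \eqref{field}, they solve $\partial_t\mu_t+\dv(V_t\mu_t)=0$ with
\[
V_t=\frac{v_\mu}{1+b_n}\frac{d\pi}{d\mu_t},\qquad
\int\|V_t\|^pd\mu_t=\int\frac{\|v_\mu\|^p}{(1+b_n)^p}\Big(\frac{d\pi}{d\mu_t}\Big)^{p-1}d\pi\le N_p(\mu)^p.
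\]
Weakly continuous solutions of the continuity equation satisfy $\Wa_p(\mu_0,\mu_1)\le\int_0^1\|V_t\|_{L^p(\mu_t)}dt$ \cite[Theorem 8.3.1]{AGS}. Hence $\Wa_p(\pi,\tilde\pi)\le N_p(\tilde\nu_n)$, and the triangle inequality finishes the proof.
\end{proof}

\begin{lem}\label{lower}
Under \textup{(H1)}, $\Wa_p(\pi,\pi^n)\ge cb_n$. Suppose further that, along a subsequence, $0<a_n\to0$ and $\nu_n(\varphi)/a_n\to\omega(\varphi)$ for all $\varphi\in\Lip$, where $\omega$ is a finite measure. Then, along this subsequence,
\[
\liminf\Wa_p(\pi,\pi^n)/a_n\ge N_p(\omega).
\]
\end{lem}
\begin{proof}
Fix a nonzero $1$-Lipschitz function $\varphi\ge0$ with compact support in the interior of $D$. Then $\Wa_p(\pi,\pi^n)\ge\pi(\varphi)-\pi^n(\varphi)=\pi(\varphi)b_n/(1+b_n)$, which is the first claim.

Now let $\varphi\in C_c^\infty$ and $r=\min(p,2)>1$. The first-order Taylor remainder of $\varphi$ between $x$ and $y$ is at most $C_\varphi\|x-y\|^r$. With \eqref{difference}, this gives
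\begin{equation}\label{taylor}
\Big|\frac{\nu_n(\bar\varphi)}{1+b_n}-\int\nabla\varphi\cdot(T_n-\mathrm{id})\,d\pi\Big|\le C_\varphi\Wa_p(\pi,\pi^n)^r.
\end{equation}
Suppose that $\Wa_p(\pi,\pi^n)/a_n\to M<\infty$ along a further subsequence. Dividing by $a_n$ and using H\"older's inequality, we get $\omega(\bar\varphi)\le M\|\nabla\varphi\|_q$. Thus $N_p(\omega)\le M$.
\end{proof}

For the two bounds to match, the almost everywhere convergence in Lemma \ref{layer} must imply convergence in $N_p$. No regularity of $D$ is needed for this, only a weak Poincar\'e inequality.
\begin{enumerate}
\item[(H3)] $\|\bar\varphi\|_1\le C\|\nabla\varphi\|_q$ for all $\varphi\in\Lip$.
\end{enumerate}
For $p=2$, it holds whenever the reflected diffusion has a spectral gap.

\begin{lem}\label{ui}
Assume \textup{(H3)}, and let $\mu\ge0$ be a finite measure with $N_p(\mu)<\infty$. Then
\begin{equation}\label{trace}
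\mu(|\bar\varphi|)\le C_\mu\|\nabla\varphi\|_q\qquad\text{for all }\varphi\in\Lip.
\end{equation}
If the functions $u_n$ are uniformly bounded and tend to $0$ $\mu$-a.e., then $N_p(u_n\mu)\to0$.
\end{lem}
\begin{proof}
Testing with $|\bar\varphi|$ gives $\mu(|\bar\varphi|)\le N_p(\mu)\|\nabla\varphi\|_q+\mu(\bbR^d)\|\bar\varphi\|_1$, and \eqref{trace} follows from (H3).

Therefore $\nabla\varphi\mapsto\bar\varphi$ extends to a bounded linear map into $L^1(\mu)$ from the closure of the gradients in $L^q(\pi;\bbR^d)$. This closure is reflexive, so
\[
\mathcal F=\{\bar\varphi:\ \varphi\in\Lip,\ \|\nabla\varphi\|_q\le1\}
\]
is relatively weakly compact in $L^1(\mu)$. By the Dunford--Pettis theorem, $\mathcal F$ is uniformly integrable. For any $M>0$,
\[
N_p(u_n\mu)\le M\mu(|u_n|)+\sup|u_n|\,\sup_{\phi\in\mathcal F}\int_{\{|\phi|>M\}}|\phi|\,d\mu.
\]
Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

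\begin{thm}\label{main}
Let $1<p<\infty$ and assume \textup{(H1)--(H3)}. If $l>0$ in \textup{(H2)}, assume also that $w\tau$ is a finite measure with $N_p(w\tau)<\infty$. Then
\[
\lim_{n\to\infty}\sqrt n\,\Wa_p(\pi,\pi^n)=\kappa\,\sigma\,\Lambda_p\in(0,\infty].
\]
In particular, $\Wa_p(\pi,\pi^n)=O(n^{-1/2})$ if and only if $\tau$ is finite and satisfies the trace inequality \eqref{trace}. In that case,
\[
\sqrt n\,(T_n-\mathrm{id})\to\kappa\,\sigma\,v_\tau\qquad\text{in }L^p(\pi;\bbR^d).
\]
\end{thm}
\begin{proof}
By Lemmas \ref{escape}(i) and \ref{lower}, $\liminf\Wa_p(\pi,\pi^n)/\eps\ge c\,\tau(\bbR^d)>0$. This proves positivity and settles the case $\tau(\bbR^d)=\infty$.

In the remaining case $w\tau$ is finite, and we take $\lambda=P$. By Lemma \ref{layer}, $\tilde\nu_n/\eps\to\kappa\tau$ in total variation. Then \eqref{close} shows first that $b_n/\eps\to\kappa\tau(\bbR^d)$, and next that $\nu_n(\varphi)/\eps\to\kappa\tau(\varphi)$ for all $\varphi\in\Lip$. Lemma \ref{lower} gives
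\[
\liminf\Wa_p(\pi,\pi^n)/\eps\ge\kappa\Lambda_p.
\]
We may now assume $\Lambda_p<\infty$, so that $N_p(w\tau)<\infty$ whatever the value of $l$. By Lemma \ref{upper},
\[
\frac{\Wa_p(\pi,\pi^n)}{\eps}\le N_p(h_n\tau)+o(1)\le\kappa\Lambda_p+N_p\Big(\frac{h_n-\kappa}{w}\,w\tau\Big)+o(1).
\]
The middle term tends to $0$ by Lemmas \ref{layer} and \ref{ui}, which proves the limit. Lemma \ref{ui} also shows that, for finite $\tau$, the condition $\Lambda_p<\infty$ is equivalent to \eqref{trace}.

Finally, the fields $v_n=(T_n-\mathrm{id})/(\kappa\eps)$ satisfy $\|v_n\|_p\to\Lambda_p$. By \eqref{taylor}, each of their weak limit points satisfies \eqref{field} for $\mu=\tau$, and so equals $v_\tau$. In $L^p$, weak convergence together with convergence of norms implies strong convergence.
\end{proof}

Part (i) of the next corollary covers every strongly convex $g$ with Lipschitz gradient. It thus gives the exact exponent and constant in \cite[Theorem 3.12]{MB}.

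\begin{cor}\label{convex}
For every $1<p<\infty$, we have $\sqrt n\,\Wa_p(\pi,\pi^n)\to\kappa\sigma\Lambda_p\in(0,\infty)$ in each of the following cases.
\begin{enumerate}
\item[(i)] $D$ is convex, possibly unbounded, $g\in C^1$ has a gradient of polynomial growth, and $g$ differs by a bounded function from a coercive convex function.
\item[(ii)] $D$ is the closure of a bounded connected Lipschitz domain, and $g$ is continuous and bounded below.
\end{enumerate}
\end{cor}
\begin{proof}
(i) A coercive convex function grows at least linearly, so $\rho$ decays exponentially and (H1) holds. Every log-concave probability measure satisfies Cheeger's inequality \cite{Bobkov}, and hence the $L^q$ Poincar\'e inequality. The latter survives a bounded change of the potential. Thus $\|\bar\varphi\|_q\le C\|\nabla\varphi\|_q$, which gives (H3).

Let $B(x_0,r_0)\subset D$. For $x\in\partial D$ and $r\le1$, put $t=r/(1+r_0+\|x-x_0\|)$. Then $D\cap B(x,r)$ contains $B((1-t)x+tx_0,tr_0)$. By Remark \ref{density}, (H2) holds with $l=d$.

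The outward normal $\theta(x)$ satisfies $(x-x_0)\cdot\theta(x)\ge r_0$. For $0\le u\in\Lip$, we apply the divergence theorem to the exponentially decaying field $uw\rho\,(x-x_0)$. For some $j$, this gives
\[
r_0\int uw\,d\tau\le C\int(1+\|x\|)^j(u+\|\nabla u\|)\,d\pi\le C(\|u\|_q+\|\nabla u\|_q).
\]
The choice $u=1$ shows that $w\tau$ is finite, and the choice $u=|\bar\varphi|$ shows that $N_p(w\tau)$ and $\Lambda_p$ are finite.

(ii) Here $\rho\asymp1$ on $D$. The interior cone condition gives (H2) with $l=0$. The classical Poincar\'e and trace inequalities give (H3) and $\Lambda_p<\infty$.
\end{proof}

\begin{rem}
The constant has a probabilistic meaning. Suppose that $D$ and $g$ are smooth in (ii), and let $u$ solve the Neumann problem
\[
\tfrac{\sigma^2}2\Delta u-\nabla g\cdot\nabla u=\tfrac{\sigma^2}{2}\tau(\bbR^d)\ \text{ in }D,\qquad \nabla u\cdot\theta=1\ \text{ on }\partial D.
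\]
Integration by parts gives $\int\nabla u\cdot\nabla\varphi\,d\pi=\tau(\bar\varphi)$, so $\Lambda_2=\|\nabla u\|_2$. By It\^o's formula, the total variation of the reflection term in \eqref{sdes} is
\[
\|K\|_t=\tfrac{\sigma^2}{2}\tau(\bbR^d)\,t+\sigma\int_0^t\nabla u(X_s)\cdot dW_s+u(X_0)-u(X_t).
\]
For $X_0\sim\pi$, It\^o's isometry therefore yields
\[
\lim_{n\to\infty}n\,\Wa_2(\pi,\pi^n)^2=\kappa^2\lim_{t\to\infty}\frac{\operatorname{Var}\|K\|_t}{t}.
\]
\end{rem}

\begin{rem}
Let $g=0$, and let $D$ be the unit ball or the cube $[-1,1]^d$. In both cases $x\cdot\theta=1$ on the boundary, so $\int x\cdot\nabla\varphi\,d\pi=\tau(\bar\varphi)$. Since $x$ is a gradient, $\Lambda_2^2=\int\|x\|^2d\pi$. This is $d/(d+2)$ for the ball and $d/3$ for the cube.

Assumption (H2) cannot be dropped. Attaching a segment to a planar disc changes neither $\pi$ nor $\tau$. It does place $\pi^n$-mass of order $\eps$ at a fixed distance from the disc, so that $\Wa_p(\pi,\pi^n)\ge c\eps^{1/p}$.
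\end{rem}

\section{Convergence Rates on Rough Domains}
\subsection{A Two-Sided Estimate on John Domains}
When $\Lambda_p=\infty$, Theorem \ref{main} says only that convergence is slower than $n^{-1/2}$. We now find the rate for a class of domains that allows fractal boundaries. In this section $d\ge2$, and $g$ is continuous and bounded below.

\begin{defn}[John domain]
A bounded open set $\Omega$ is a \emph{John domain} if there are $x_0\in\Omega$ and $c>0$ such that every $x\in\Omega$ is joined to $x_0$ by a curve $\gamma$, parametrized by arc length from $x$, with $\dist(\gamma(t),\Omega^c)\ge ct$.
\end{defn}

Let $D=\overline\Omega$ for such a domain. Then (H1) holds, $\rho$ is bounded, and $\rho\asymp1$ on bounded sets. The definition gives $|\Omega\cap B(x,r)|\ge cr^d$ for $x\in D$ and $r\le1$, so $|\partial\Omega|=0$ by Lebesgue's density theorem. We use the following classical estimate (see \cite{Hajlasz}), in which $\varphi\in\Lip$ and $\varphi_\Omega$ is its Lebesgue average over $\Omega$:
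\begin{equation}\label{subrep}
|\varphi(x)-\varphi_\Omega|\le C\int_\Omega\frac{\|\nabla\varphi(z)\|}{\|x-z\|^{d-1}}\,dz\qquad\text{for a.e. }x\in\Omega.
\end{equation}
Write $I\mu(z)=\int\|y-z\|^{1-d}d\mu(y)$ for the Riesz potential of $\mu$. The outer collar of $D$ and its potential are
\[
E_\eps=\{y:\ 0<\delta(y)\le\eps\},\qquad U_\eps(z)=\int_{E_\eps}\frac{dy}{\|y-z\|^{d-1}}.
\]

\begin{thm}\label{john}
Let $D$ be the closure of a John domain, and let $1<p<\infty$. For all large $n$,
\[
\Wa_p(\pi,\pi^n)\asymp\|U_\eps\|_{L^p(D)}\qquad\text{and}\qquad b_n\asymp|E_\eps|.
\]
In particular, $\Wa_p(\pi,\pi^n)\asymp|E_\eps|$ if $p<d/(d-1)$.
\end{thm}
\begin{proof}
We first compare $\nu_n$ with the collar. Clearly $\nu_n\asymp dy$ on $E_\eps$. Suppose $\delta(y)>\eps$, and let $\bar y\in D$ be a nearest point. Consider the point of the segment $[\bar y,y]$ at distance $\eps/2$ from $\bar y$. The ball of radius $\eps/2$ about it lies in $E_\eps\cap B(y,\delta(y))$. For $y'$ in this ball and $z\in D$, we have $\|y-y'\|\le\delta(y)\le\|y-z\|$, so $\|y'-z\|\le2\|y-z\|$. Hence
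\[
\frac{e^{-\delta(y)^2/\eps^2}}{\|y-z\|^{d-1}}\le\frac{C}{\eps^d}\int_{E_\eps}\frac{e^{-\|y-y'\|^2/\eps^2}}{\|y'-z\|^{d-1}}\,dy'.
\]
Integrating in $y$ gives $I\nu_n\le CU_\eps$ on $D$. The same argument without the Riesz kernels gives $b_n\asymp|E_\eps|$. Since $D$ is bounded, we also have $b_n\le CU_\eps$ on $D$.

\emph{Upper bound.} In \eqref{return}, let $\lambda$ be Lebesgue measure on $D$, so that $\lambda(B_y)\ge c\delta(y)^d$. The average of $\|\cdot-z\|^{1-d}$ over $D\cap B_y$ is at most $C\|y-z\|^{1-d}$. Indeed, this holds pointwise if $\|y-z\|\ge4\delta(y)$, and otherwise the average is at most $C\delta(y)^{1-d}$. Thus $I\tilde\nu_n\le CI\nu_n\le CU_\eps$ on $D$. Moreover,
\[
\tilde\nu_n(\bar\varphi)=\tilde\nu_n(\varphi-\varphi_\Omega)-\tilde\nu_n(D)\,\pi(\varphi-\varphi_\Omega).
\]
Since $I\pi$ is bounded, \eqref{subrep} and Fubini's theorem give
\begin{equation}\label{riesz}
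|\tilde\nu_n(\bar\varphi)|\le C\int_D\|\nabla\varphi\|\,(I\tilde\nu_n+b_nI\pi)\,dz\le C\int_D\|\nabla\varphi\|\,U_\eps\,dz.
\end{equation}
So $N_p(\tilde\nu_n)\le C\|U_\eps\|_{L^p(D)}$, and Lemma \ref{upper} gives the upper bound.

\emph{Lower bound.} We begin with an argument of Loeper \cite{Loeper}. Both $\pi$ and $\pi^n$ have densities at most $\sup\rho$. So does the image of $\pi$ under $(1-t)\,\mathrm{id}+tT_n$ for $0\le t\le1$. This follows by letting $r\to\infty$ in the convexity of $\int(d\mu/dx)^r\,dx$ along $\Wa_p$-geodesics \cite[Proposition 9.3.9]{AGS}. Differentiating along this curve and using H\"older's inequality, we obtain, for smooth $\varphi\in\Lip$,
\[
|\pi^n(\varphi)-\pi(\varphi)|\le C\|\nabla\varphi\|_{L^q(\bbR^d)}\Wa_p(\pi,\pi^n).
\]
By \eqref{difference} and the bound $b_n\le C\Wa_p(\pi,\pi^n)$ of Lemma \ref{lower},
\[
\nu_n(\varphi)\le C\|\varphi\|_{W^{1,q}(\bbR^d)}\Wa_p(\pi,\pi^n).
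\]
The Bessel kernel $J$ of order one is positive and integrable. It satisfies $J(x)\ge c\|x\|^{1-d}$ on bounded sets and $\|J*f\|_{W^{1,q}(\bbR^d)}\le C\|f\|_{L^q(\bbR^d)}$ \cite[Chapter V, \S3]{Stein}. Taking $\varphi=J*f$ with $0\le f\in C_c^\infty(\Omega)$, we find
\[
\int fU_\eps\,dz\le C\nu_n(\varphi)\le C\|f\|_{L^q(D)}\Wa_p(\pi,\pi^n).
\]
The lower bound follows by duality.

If $p<d/(d-1)$, the Riesz kernel is locally in $L^p$. Minkowski's inequality then gives $\|U_\eps\|_{L^p(D)}\le C|E_\eps|$, which proves the last assertion.
\end{proof}

For a boundary of uniform dimension $s$, we obtain both the rate and the leading constant.

\begin{cor}\label{fractal}
Let $D$ be the closure of a John domain, and let $d-1<s<d$. Suppose that, for small $\eps$, all $x\in\bbR^d$ and all $r\ge\eps$,
\begin{equation}\label{regular}
|E_\eps|\ge c\,\eps^{d-s},\qquad|E_\eps\cap B(x,r)|\le C\eps^{d-s}r^s.
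\end{equation}
Then, for every $1<p<\infty$,
\[
\Wa_p(\pi,\pi^n)\asymp n^{-(d-s)/2}.
\]
Along any subsequence on which the conditional laws $\pi^n(\,\cdot\mid D^c)$ converge weakly to a measure $\omega$, we have $\Wa_p(\pi,\pi^n)/\pi^n(D^c)\to N_p(\omega)\in(0,\infty)$.
\end{cor}
\begin{proof}
Let $z\in D$. We split $U_\eps(z)$ into the contribution of $B(z,\eps)$ and those of dyadic annuli about $z$. Since $s>d-1$,
\[
c\,\eps^{d-s}\le U_\eps(z)\le C\eps+C\eps^{d-s}\sum_{j:\ \eps\le2^j\le C}2^{j(s-d+1)}\le C\eps^{d-s}.
\]
Theorem \ref{john} gives the rate, and also $b_n\asymp\eps^{d-s}$.

Now work along the subsequence. We have $\pi^n(D^c)\sim b_n$ and $\pi^n(\,\cdot\mid D^c)=\nu_n/b_n$. Put $\omega_n=\tilde\nu_n/b_n$, with $\lambda$ as in the last proof. By \eqref{close}, $\omega_n(\varphi)\to\omega(\varphi)$ for $\varphi\in\Lip$. By Lemmas \ref{upper} and \ref{lower}, it suffices to show that $N_p(\omega_n-\omega)\to0$. From \eqref{riesz} we get, for $\mu=\omega_n$ and then in the limit for $\mu=\omega$,
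\begin{equation}\label{l1trace}
\mu(u)\le\pi(u)+C\|\nabla u\|_1\qquad\text{for }0\le u\in\Lip.
\end{equation}

By \eqref{subrep} and Young's inequality, the set $\mathcal F$ defined in the proof of Lemma \ref{ui} is bounded in $W^{1,q}(\Omega)$. It is therefore totally bounded in $L^1(\pi)$: Rellich's theorem applies on interior subdomains, and the $L^q$ bound controls the rest. Fix $0<\eta<1$ and a finite $\eta^2$-net $\{\phi_i\}\subset\mathcal F$. If $\phi\in\mathcal F$ and $\|\phi-\phi_i\|_1\le\eta^2$, then $u=(|\phi-\phi_i|-\eta)_+$ satisfies
\[
\|\nabla u\|_1\le2\,\pi(|\phi-\phi_i|>\eta)^{1/p}\le2\eta^{1/p}.
\]
By \eqref{l1trace}, $\mu(|\phi-\phi_i|)\le\eta+\mu(u)\le C\eta^{1/p}$ for $\mu\in\{\omega_n,\omega\}$. Hence
\[
N_p(\omega_n-\omega)\le\max_i|\omega_n(\phi_i)-\omega(\phi_i)|+C\eta^{1/p}.
\]
Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Snowflakes, Cusps and Further Work}
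Two planar families illustrate the two ways in which the rate $n^{-1/2}$ can fail.

In the first, the perimeter is infinite. Let $D$ be the snowflake bounded by three outward von Koch curves, each made of four copies of itself scaled by $\ell\in(1/4,1/2)$. Its boundary is a quasicircle, so its interior is a John domain and $|B(x,r)\setminus D|\ge cr^2$ for $x\in\partial D$ and $r\le1$ \cite{GH}. The boundary is also Ahlfors regular of dimension $s=\log4/\log(1/\ell)$ \cite{Hutchinson}. Thus it contains at least $c\eps^{-s}$ points that are $2\eps$-separated, and its part in any ball of radius $2r\ge2\eps$ is covered by $C(r/\eps)^s$ balls of radius $\eps$. This gives \eqref{regular}, and so
\[
\Wa_p(\pi,\pi^n)\asymp n^{-(2-s)/2}.
\]
The exponent takes every value in $(0,1/2)$ as $\ell$ varies. For the classical snowflake, $\ell=1/3$, it is $1-\log_32\approx0.369$.

In the second family, the perimeter is finite and the Poincar\'e inequality holds, so the trace inequality alone decides the rate.

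\begin{cor}
Let $D=\{x\in\bbR^2:\ 0\le x_1\le1,\ |x_2|\le x_1^a\}$ with $a>1$. Then $\sqrt n\,\Wa_p(\pi,\pi^n)$ has a finite positive limit if $a<(p+1)/(p-1)$, and tends to infinity otherwise. For $\Wa_2$, the threshold is $a=3$.
\end{cor}
\begin{proof}
The boundary is a piecewise smooth Jordan curve, so $P(B(x,r))\ge cr$ and (H2) holds with $l=0$. It is locally the graph of a continuous function, so the $L^q$ Poincar\'e inequality holds \cite[Chapter V]{EE}. By Theorem \ref{main}, it remains to decide when $\Lambda_p<\infty$. Put $\beta=a+(1-a)p$, so that $\beta>-1$ exactly when $a<(p+1)/(p-1)$.

Suppose $\beta>-1$. The field
\[
F(x)=\big(2x_1-x_1^{1-a},\ 2ax_2+(1-a)x_2x_1^{-a}\big)
\]
has divergence $2+2a$. It satisfies $\|F\|\le Cx_1^{1-a}$ on $D$, so it lies in $L^p(D)$. Its outward flux is $dx_1$ on the two curved sides and $dx_2$ on the side $x_1=1$, and its flux through $\{x_1=\eta\}$ is $O(\eta)$. Apply the divergence theorem to $|\bar\varphi|F$ on $D\cap\{x_1>\eta\}$ and let $\eta\to0$. This gives
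\[
\tau(|\bar\varphi|)\le C(\|\bar\varphi\|_1+\|\nabla\varphi\|_q)\le C\|\nabla\varphi\|_q.
\]

Suppose $\beta\le-1$. Let $f(t)=t^{\beta-1}\one_{[\eta,1]}(t)$, $\varphi(x)=\int_{x_1}^\infty f(t)\,dt$ and $A=\int_\eta^1t^\beta dt$. Then $\tau(\varphi)\ge c\int tf(t)\,dt=cA$. Since $(\beta-1)q+a=\beta$, we have $\|\nabla\varphi\|_q^q\asymp A$. Finally, $\pi(\varphi)\le C\int t^{a+1}f(t)\,dt\le C\|\nabla\varphi\|_q$. Therefore $\Lambda_p\ge cA^{1/p}-C$, which tends to infinity as $\eta\to0$.
\end{proof}

In summary, under our assumptions the leading error of penalization is the cost of carrying the escaped mass from the bulk of $D$ to its boundary. When the weighted surface measure satisfies a trace inequality, this cost is asymptotic to $\kappa\sigma\Lambda_pn^{-1/2}$. On a John domain its order can always be read from the outer collar.

Some questions remain open. Theorem \ref{main} gives no bound on the remainder, and an explicit one would show how large $n$ must be in high dimension before the limit is accurate. We have not determined the rate when $\Lambda_p=\infty$ and $D$ is not the closure of a John domain. We have also not treated time discretization, where non-convexity adds the difficulty that $\nabla\delta^2$ is discontinuous wherever the nearest point of $D$ is not unique.

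\end{document}
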